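# Hidden charges and locality thresholds for quantum alternating operator ansatz mixers with balanced linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many qubits the terms of a constraint-preserving mixer must act on when $N$ binary variables obey $t$ linear equations with arbitrary integer coefficients. We introduce a number $\kappa$ that measures how closely a combination of the constraints approximates a new integer vector, a "hidden charge," outside a set of exceptional variables. We construct $O(N^2)$ operators of locality about $\Gamma\kappa$ that connect all feasible solutions, which gives the quantum alternating operator ansatz its large-depth convergence guarantee. At locality $\mu\ge\Gamma\kappa^2$ we obtain a mixer with an explicit ground state and spectral gap $\Omega(\mu/N)$. The factor $\Gamma$ is polylogarithmic in $N$ when there are few constraints, the coefficients are polynomially bounded, no column dominates, and the linear relaxation has a solution away from 0 and 1. Conversely, suppose that $\kappa$ is below roughly $\sqrt N$ and the exceptional variables are fixed. Then locality below $\kappa$ leaves the feasible set disconnected, and the gap is exponentially small in $\kappa^2/\mu$ for every $\mu$-local mixer with a ground state of the same form.

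## I. Introduction

The quantum alternating operator ansatz (QAOA$^+$) [1] and constrained quantum annealing [2] enforce constraints through a mixing Hamiltonian that never leaves the feasible subspace. If the terms of this Hamiltonian are nonpositive and connect all feasible solutions, then the optimum can be prepared in the limit of many circuit layers [3]. Goldstein-Gelb and Lotshaw [4] constructed such terms, on at most three qubits each, for one linear constraint with sequential coefficients $1,1,2,\dots,k$. They asked which classes of constraints admit explicit constructions, and in particular what happens with several constraints.

Several general results bear on this question. Deciding whether any off-diagonal operator commutes with given linear constraints is NP-complete [5], although operators of bounded locality can be listed efficiently [6]. Deciding whether three-bit moves connect two solutions of one constraint is PSPACE-complete, even with polynomially bounded coefficients [7]. For such coefficients, Binkowski and Flannigan [8] recently used dynamic programming to select polynomially many exchange operators that connect the feasible set. That result concerns the number of operators. For their size, the general bound we know comes from Graver bases [9, 10]. It is $(2tW+1)^t$ for coefficients of magnitude at most $W$, which is vacuous once $W\ge N$. Connectivity by itself also says nothing about the size of the spectral gap.

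Here we show that one arithmetic parameter controls both the size of the operators and the gap. Local moves can conserve an integer linear function that is not among the constraints, and we measure the strength of such a hidden charge by a number $\kappa_r$, allowing $r$ exceptional variables. Theorem III.2 constructs connecting mixers at locality about $\kappa_r$ and gapped mixers at locality about $\kappa_r^2$. It applies to every integer matrix, with a loss that is polylogarithmic for the regular problems defined in Sec. II. Theorem III.3 gives the corresponding lower bounds after the exceptional variables are fixed, for strengths below roughly $\sqrt N$. Theorem III.4 restates the criterion in terms of moves: for regular problems, if short moves robustly leave no additional *linear* conservation law, then somewhat longer moves connect every feasible solution and mix rapidly.

The proofs draw on several earlier ideas. Our local limit lemma follows the tilting and Fourier method of Barvinok and Hartigan [11]. Short integer relations are used to control Fourier coefficients there and in Ref. [12], and $\kappa_r$ is a relative of the least common denominator of Rudelson and Vershynin [13]. The use of the Steinitz lemma follows Ref. [14]. The gap estimate is a spectral independence induction [15], with random pinnings as in Ref. [16] and summable errors as in Ref. [17]. To our knowledge, the two thresholds and the constructions that attain them are new.

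## II. Quantum optimization with linear equality constraints

This section fixes the problem class and recalls the conditions for convergence. The new results begin in Sec. III.

### A. Linearly constrained problems

We consider problems of the form
$$\min_z\ \mathcal C(z)\quad\text{s.t.}\quad Az=b,\quad z\in\{0,1\}^N. \tag{1}$$
Here $A$ is an integer $t\times N$ matrix of rank $t\ge1$, with columns $a_i$ and entries of magnitude at most $W$. The feasible set $S$ is assumed nonempty, and $\mathcal S$ is the span of its basis states. We write $A_T$ and $z_T$ for restrictions to a set $T$ of variables.

**Definition II.1 (Balance and coherence).** Problem (1) is *$\delta$-balanced*, where $0<\delta\le1/2$, if $Ax=b$ has a fractional solution $x\in[\delta,1-\delta]^N$. Its *coherence* is $K=N\max_i a_i^{\mathsf T}(AA^{\mathsf T})^{-1}a_i$.

We always have $K\ge t$. For one constraint, $K$ is the largest squared coefficient divided by the mean squared coefficient. Throughout, we set
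$$\Lambda=t\ln(2NW+1),\qquad \Gamma=CK^2\Lambda^5/\delta^2, \tag{2}$$
where $C$ is a sufficiently large absolute constant. We call a family of problems *regular* if $t$, $K$, $1/\delta$ and $\log W$ are at most polylogarithmic in $N$. In that case so is $\Gamma$.

A fractional solution defines the state
$$|\psi_x\rangle=\sum_{z\in S}\sqrt{\nu(z)}\,|z\rangle,\qquad \nu(z)\propto\prod_i x_i^{z_i}(1-x_i)^{1-z_i}. \tag{3}$$
This is a warm-start product state [18] projected onto $\mathcal S$. It is the uniform superposition when $x$ is the maximum entropy solution [11], for example when all $x_i=1/2$.

### B. Mixing families and spectral gaps

**Definition II.2 (Mixing family [3, 4]).** Hermitian operators $\{B_j\}$ form a *mixing family* if:

- (a) each $B_j$ preserves $\mathcal S$;
- (b) each $B_j$ has nonpositive matrix elements between feasible basis states;
- (c) the graph on $S$ that joins $z$ and $z'$ whenever some $\langle z|B_j|z'\rangle\ne0$ is connected.

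The family is *$\mu$-local* if each $B_j$ acts on at most $\mu$ qubits.

With a mixing family, QAOA$^+$ can approach the optimum as the number of layers grows. It may start either from the ground state of the mixer [3] or, with one additional diagonal Hamiltonian, from any feasible basis state [4].

The *gap* of a mixer $B=\sum_jB_j$ is the difference between its two lowest eigenvalues on $\mathcal S$. When comparing gaps we require $\sum_j\|B_j\|\le1$.

## III. Mixers for constraints with arbitrary integer coefficients

### A. Hidden charges

Consider one constraint in which half of the coefficients equal $q$ and half equal $q+1$. Multiplying it by $\theta=2/(2q+1)$ gives coefficients $1\mp1/(2q+1)$. A move that flips fewer than $2q+1$ bits and preserves the constraint must therefore preserve the Hamming weight as well.

In general, for a *frequency* $\theta\in\mathbb R^t$ write $\theta\cdot a_i=m_i+\varepsilon_i$, with $m_i$ a nearest integer. For a real number, $\|\cdot\|$ denotes the distance to $\mathbb Z$, so $\|\theta\cdot a_i\|=|\varepsilon_i|$. Whenever $Au=0$,
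$$m\cdot u=-\varepsilon\cdot u. \tag{4}$$
If all $|\varepsilon_i|\le1/\kappa$, then moves on fewer than $\kappa$ bits conserve the integer $m\cdot z$. This carries no information when $m$ lies in the row space of $A$, so we exclude that case.

**Definition III.1 (Hidden charge strength).** A frequency $\theta$ is *trivial* if some integer vector $m'$ in the row space of $A$ satisfies $|\theta\cdot a_i-m'_i|<1/2$ for all $i$. For an integer $0\le r<N$, let $\kappa_r\in[2,\infty]$ be the least $\kappa$ such that every nontrivial $\theta$ has $\|\theta\cdot a_i\|\ge1/\kappa$ for more than $r$ indices $i$.

The number $\kappa_r$ is nondecreasing in $r$ and does not depend on $b$. The nontrivial frequencies form a nonempty closed periodic set. By compactness, some nontrivial $\theta$ has $\|\theta\cdot a_i\|\le1/\kappa_r$ for all but at most $r$ indices.

In the example above, $\kappa_r=2q+1$ for all $r<N/2$. Indeed, if $\varepsilon$ and $\varepsilon'$ are the two rounding errors, then $(q+1)\varepsilon-q\varepsilon'$ is an integer, and it vanishes only when $m$ is in the row space.

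### B. Mixing operators

Fix a fractional solution $x$ and a set $T$ of qubits. For each attainable value $c$ of $A_Tz_T$, let $|\psi_{T,c}\rangle$ be the normalized projection of $\bigotimes_{i\in T}(\sqrt{1-x_i}|0\rangle+\sqrt{x_i}|1\rangle)$ onto the strings with that value. Define
$$P_T=\sum_c|\psi_{T,c}\rangle\langle\psi_{T,c}|. \tag{5}$$
This projector has nonnegative entries, preserves $\mathcal S$, and fixes $|\psi_x\rangle$. For two qubits with equal nonzero columns and equal $x_i$, it is $(1+\mathrm{SWAP})/2$.

In general, $P_T$ is a Grover mixer [19] on $T$, controlled by the contribution of $T$ to the constraints. Since $c$ takes at most $e^\Lambda$ values, dynamic programming gives the rotation angles that prepare $|\psi_{T,c}\rangle$ one qubit at a time. Hence $e^{\mathrm i\beta P_T}$ has a circuit of size $e^{O(\Lambda)}$ with ancillas. This is polynomial for fixed $t$ and polynomially bounded $W$.

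**Theorem III.2.** *Let problem (1) be $\delta$-balanced with fractional solution $x$, and let $\mu\le N/2$ be a positive integer.*

*(a) If $\mu\ge\Gamma\kappa_\mu$, there are $3N^2$ sets $T$ of size at most $\mu$ such that $\{-P_T\}$ is a mixing family.*

*(b) If $\mu\ge\Gamma\kappa_\mu^2$, there are $N^2$ sets $T$ of size at most $\mu$ such that $\{-P_T\}$ is a mixing family and $B=-N^{-2}\sum_TP_T$ has gap at least $\mu/(12N)$.*

*In both cases $|\psi_x\rangle$ is the unique ground state of $-\sum_TP_T$ on $\mathcal S$. A randomized algorithm finds the sets in time $e^{O(\Lambda)}$, with failure probability at most $2^{-N}$.*

The full proof is in Appendix B, and we outline it here. Each set $T$ consists of a fixed core and a random part, with one further qubit in case (a). The core is selected greedily so that it detects every nontrivial frequency, and an entropy bound shows that it is small.

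For (a), we join two solutions by a path of nearly feasible strings and repair each string exactly. The repair treats groups of bits as single variables. Their phases then add coherently, so the cost is linear in $\kappa$.

For (b), the phases of individual bits add like a random walk, so the cost is quadratic. The conditioned bits then have an almost Gaussian covariance. This lets us shrink the resampled set from all $N$ variables to $\mu$ variables with an asymptotically optimal loss.

### C. Necessity of the two thresholds

Since $\kappa_r$ allows exceptional variables, its converse concerns the problems obtained by fixing some variables. Such subproblems also arise in recursive algorithms [8].

**Theorem III.3.** *Let problem (1) be $\delta$-balanced, and let the integer $r$ satisfy $16\Gamma\kappa_{2r}^2\le r\le\delta N/(4K)$.*

*(a) Every assignment of at most $r$ variables leaves a feasible, $(\delta/2)$-balanced problem. It has a $\mu$-local mixing family for $16\Gamma\kappa_{2r}\le\mu\le r$, and one with gap at least $\mu/(12N)$ for $16\Gamma\kappa_{2r}^2\le\mu\le r$.*

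*If also $\kappa_r>\sqrt{8K}$, there is a set $E$ of at most $r$ variables such that the following hold after every assignment of $E$.*

*(b) No $\mu$-local mixing family exists with $\mu<\kappa_r$.*

*(c) Let $B=\sum_jB_j$ be $\mu$-local and preserve the feasible subspace, with $\sum_j\|B_j\|\le1$. Suppose it has a ground state there of the form (3), for a fractional solution with entries in $[\delta/2,1-\delta/2]$. Then its gap is at most $\exp(4\Lambda-\kappa_r^2/(4\mu))$.*

The proof is in Appendix C. For regular problems with $\kappa_r$ and $\kappa_{2r}$ both of order $\kappa$, the theorem separates three regimes, up to polylogarithmic factors:

| Locality | Behavior under the worst assignment of at most $r$ variables |
|---|---|
| $\mu\ll\kappa$ | The feasible set is disconnected. |
| $\kappa\ll\mu\ll\kappa^2$ | It is connected, but mixers as in (c) have superpolynomially small gap. |
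| $\kappa^2\ll\mu\le r$ | There is a mixer with gap $\Omega(\mu/N)$. |

### D. A criterion in terms of moves

A *move* is a vector $u\in\{0,\pm1\}^N$ with $Au=0$, and its size is its number of nonzero entries. The moves of size at most $\ell$ span $\ker A$ exactly when the only linear functions they conserve are combinations of the constraints.

**Theorem III.4.** *Let problem (1) be $\delta$-balanced, and let $\mu\le N/(2K)$ and $\ell$ be positive integers. Suppose that, after deleting any set of at most $\mu$ columns, the real kernel of the remaining matrix is spanned by moves of size at most $\ell$. Then $\kappa_\mu\le2\ell$. Hence Theorem III.2(a) applies if $\mu\ge2\Gamma\ell$, and Theorem III.2(b) applies if $\mu\ge4\Gamma\ell^2$.*

*Proof.* By the definition of $K$, each $a_ia_i^{\mathsf T}\preceq(K/N)AA^{\mathsf T}$. Deleting at most $\mu$ columns therefore preserves the rank.

Let $\theta$ be a frequency for which $E=\{i:|\varepsilon_i|\ge1/(2\ell)\}$ has at most $\mu$ elements. We show that $\theta$ is trivial. If a move $u$ of size at most $\ell$ avoids $E$, then $\varepsilon\cdot u$ is an integer by Eq. (4) and has magnitude below $1/2$. So it vanishes. By hypothesis, there is then a $\varphi$ with $\varepsilon_i=\varphi\cdot a_i$ for all $i\notin E$.

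Now let $j\in E$. The columns outside $E$ have rank $t$, so some kernel vector avoiding $E\setminus\{j\}$ has a nonzero $j$th entry. By hypothesis, so does some move of size at most $\ell$ avoiding $E\setminus\{j\}$. Thus $a_j$ is a signed sum of fewer than $\ell$ columns outside $E$. It follows that $(\theta-\varphi)\cdot a_j\in\mathbb Z$ and $|\varphi\cdot a_j|<1/2$. The vector $m'=A^{\mathsf T}(\theta-\varphi)$ shows that $\theta$ is trivial. ∎

## IV. Case studies

### A. Dense sets of coefficients

Take one constraint with $N\ge10$ coefficients in $\{1,\dots,W\}$, taking at least $N/2$ distinct values. Let $r\le N/4$, and suppose that no integer $q\ge2$ divides $N-r$ or more of the coefficients. A similar condition appears in dense subset sum [20]. Then $K\le24(W/N)^2$, and we claim that $\kappa_r\le\kappa:=200W/N$.

Suppose at most $r$ indices have $\|\theta a_i\|\ge1/\kappa$. Then at least $N/4$ integers $a\in[1,W]$ have $\|\theta a\|<1/\kappa$. By Dirichlet's theorem, $\theta=u/q+\beta$ with $\gcd(u,q)=1$, $q\le W$ and $|\beta|\le1/(qW)$. Any $q$ consecutive integers include at most $2q/\kappa+3$ such $a$. Hence $N/4\le4W/\kappa+6W/q$, which gives $2q<\kappa$.

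If $|\beta|W\ge1/(2q)$, each such $a$ has $|\beta a|$ within $1/\kappa$ of $0$ or of $1/q$. Each alternative confines $a$ to one residue class modulo $q$ and an interval of length at most $2qW/\kappa$. This allows at most $4W/\kappa+2<N/4$ values, a contradiction.

So $|\beta a|<1/(2q)$ throughout, and every coefficient not divisible by $q$ has $\|\theta a_i\|>1/\kappa$. This forces $q=1$, so $\theta$ is trivial.

For constant $\delta$, Theorem III.2 thus gives gapped mixers of polylogarithmic locality for every such coefficient set of inverse polylogarithmic density, with $r$ a sufficiently large polylogarithm. No particular coefficient has to be present.

### B. Several moment constraints

Fix $t$, let $N$ be large, and take $a_i=(1,i,\dots,i^{t-1})$. These constraints fix the Hamming weight, the sequential sum, and higher moments. We have $K=O_t(1)$ by equivalence of norms on polynomials, and $\Lambda=O_t(\log N)$. We claim that $\kappa_r\le2^{t+1}$ for $1\le r\le c_tN^{1/t}$, where $c_t>0$ is small.

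Suppose at most $r$ indices have $|\varepsilon_i|\ge2^{-t-1}$. Then some run of $\Omega(N/r)$ consecutive indices contains none of them. On this run the $t$th differences of $\varepsilon$ are integers of magnitude below one. So $\varepsilon_i=P(i)$ there, for a polynomial $P$ of degree below $t$. The polynomial $\theta\cdot a_i-P(i)$ is integral at $t$ consecutive integers, hence at all integers.

Lagrange interpolation on the run gives $|P'|=O_t(r^{t-1}/N)$ on $[1,N]$. If $|P|$ reached $1/2$, more than $r$ indices would have $1/4\le|P(i)|\le1/2$, which is impossible. So $\theta$ is trivial.

For constant $\delta$, these problems therefore have $O(\log^5N)$-local mixers with the gap of Theorem III.2(b).

### C. Two sequential constraints

Sequential coefficients in each row do not suffice. For $k\ge3$, take two copies of each column $(j,k+1-j)$ with $1\le j\le k$, and two copies of each column $(j,k-j)$ with $1\le j<k$. Both rows are of the type considered in Ref. [4], and $N=4k-2$. Set both entries of $b$ to $k(k+1)/2$. The constant solution $x_i=(k+1)/(4k)$ shows that the problem is $1/4$-balanced.

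Let $n_1$ and $n_2$ count the selected columns of each kind. Adding the rows gives $(k+1)n_1+kn_2=k(k+1)$, so $(n_1,n_2)$ is $(k,0)$ or $(0,k+1)$. The first is attained by one copy of each column of the first kind. The second is attained by one copy of each column of the second kind, together with the other copies of $(1,k-1)$ and $(k-1,1)$.

Every mixing family therefore has a term on at least $2k+1>N/2$ qubits. The Hamming weight is again a hidden charge.

### D. A logarithmic factor is necessary

Let $k\ge2$ and $D=2^k-1$, and let $N$ be a large multiple of $2k$. Take $N/2$ coefficients equal to $D$, and $N/(2k)$ equal to $D+2^j$ for each $0\le j<k$. With $b=DN/2$ the problem is $1/4$-balanced, and $K\le4$.

After deleting at most $r\le N/(8k)$ columns, the kernel is spanned by swaps of equal coefficients and the $k$ independent relations
$$2(D+2^j)=(D+2^{j+1})+D\quad(j<k-1),\qquad 2(D+2^{k-1})=(D+1)+D+D.$$
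Hence $\kappa_r\le10$ by Theorem III.4.

One solution selects exactly the coefficients $D$. Others exist, since $\sum_j(D+2^j)=(k+1)D$. Each of them selects a nonempty multiset of powers $2^j$ whose sum is divisible by $D$. Repeatedly merging equal powers modulo $D$ shows that such a multiset has at least $k$ elements. The locality must therefore be at least $k\ge\log_2W-1$, so $\Gamma$ cannot be replaced by a constant.

## V. Conclusions

We related the locality of constraint-preserving mixers to the strength of hidden linear charges. For regular problems, locality about $\kappa$ suffices for connectivity and locality about $\kappa^2$ suffices for a large gap. In the range of Theorem III.3, both scales are necessary once a few variables may be fixed. Between them, the convergence guarantee holds although every mixer with a ground state as in Theorem III.3(c) has a very small gap. In classical terms, Theorem III.2(b) gives a block Gibbs sampler on $S$ with relaxation time $O(N/\mu)$.

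Our gap bounds concern the mixer alone. They do not bound the gap along an adiabatic path to an arbitrary objective, so they are not running time guarantees for optimization. We have not optimized $\Gamma$, and the construction is asymptotic. We also have not proved a lower bound on the gap in the intermediate regime. Other natural directions are right-hand sides near the boundary, and problems with a few dominant columns, such as those produced by binary slack variables.

## Appendix A: A local limit lemma

### 1. Notation and standard results

In the appendices we change coordinates on $\mathbb R^t$ so that $AA^{\mathsf T}=(N/K)\mathbb 1$. This affects neither $S$ nor $\kappa_r$. It gives $|a_i|\le1$ in the Euclidean norm, so deleting a set $F$ of columns lowers $AA^{\mathsf T}$ by at most $|F|\mathbb 1$.

Let $L$ be the lattice generated by the columns, and let $L^*=\{\lambda:\lambda\cdot a_i\in\mathbb Z\text{ for all }i\}$. Every nonzero $\lambda\in L^*$ has $|\lambda|\ge1$. A frequency is trivial exactly when $\theta=\lambda+\varphi$ with $\lambda\in L^*$ and all $|\varphi\cdot a_i|<1/2$.

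A *signed sum* is a vector $Au$ with $u\in\{0,\pm1\}^N$, and its support is that of $u$. Signed sums take at most $e^\Lambda$ values. Note that $\Lambda\ge\max(t,\ln N)$. All implied constants below are absolute.

We use three published results.

- **Steinitz lemma [21].** Vectors of norm at most one in $\mathbb R^t$ that sum to zero can be ordered so that all partial sums have norm at most $t$.
- **Matrix Chernoff bound [22].** Let $Y$ be a sum of positive semidefinite $d\times d$ matrices of norm at most one, sampled uniformly from a finite collection with or without replacement. If $\mathbb EY\succeq h\mathbb 1$, then $Y\succeq(h/2)\mathbb 1$ except with probability at most $de^{-h/8}$.
- **Scalar tail bounds [23].** We use the Hoeffding and Bernstein inequalities, which also hold for sampling without replacement.

### 2. Conditioned sums of independent bits

**Lemma A.1.** *There is an absolute constant $C_0\ge24$ with the following property. Let $g_1,\dots,g_n$ be signed sums with disjoint nonempty supports and $|g_j|\le w$. Let $\xi_j$ be independent bits with variances $\sigma_j^2>0$. Suppose that $J\ge C_0\Lambda^3$ and*

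*(i) $\sum_j\sigma_j^2g_jg_j^{\mathsf T}\succeq Jw^2\mathbb 1$;*

*(ii) $\sum_j\sigma_j^2\|\theta\cdot g_j\|^2\ge6\Lambda$ whenever $\operatorname{dist}(\theta,L^*)\ge1/(2w)$.*

*Let $\bar c=\mathbb E\sum_j\xi_jg_j$, and let $c\in L$ satisfy $|c-\bar c|\le Jw/6$. Then the event $\sum_j\xi_jg_j=c$ has positive probability. There are $\tau_j>0$ such that, conditioned on this event,*
$$\operatorname{Var}(v\cdot\xi)=(1+O(\eta))\min_{\varphi}\sum_j\tau_j^2(v_j-\varphi\cdot g_j)^2,\qquad \operatorname{Var}(\xi_j)=(1+O(\eta))\tau_j^2 \tag{A1}$$
*for all $v\in\mathbb R^n$. Here $\eta=\Lambda^{3/2}/\sqrt J$, and both factors lie in $[1/2,2]$. If $c=\bar c$, then $\tau_j=\sigma_j$ and the event has probability at least $e^{-\Lambda}/2$.*

When the $g_j$ are columns and $w=1$, condition (ii) need only be checked for nontrivial $\theta$. For trivial $\theta=\lambda+\varphi$ with $|\varphi|\ge1/2$, condition (i) already gives the bound $J/4\ge6\Lambda$.

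*Proof.* Rescale $\mathbb R^t$ so that $w=1$.

*Centering.* Reweighting the bits by $\exp(\zeta\cdot\sum_j\xi_jg_j)$ keeps them independent and does not change the conditional law. For $|\zeta|\le1$, the new variances satisfy $\tau_j^2\ge\sigma_j^2/e$. The convex function
$$\zeta\mapsto\ln\mathbb E\exp\Big(\zeta\cdot\Big(\sum_j\xi_jg_j-c\Big)\Big)$$
therefore has Hessian at least $(J/e)\mathbb 1$ on the unit ball. It vanishes at $0$ and is at least $J/(2e)-J/6>0$ on the unit sphere. It thus has an interior minimum, at which the reweighted mean is $c$. If $c=\bar c$, this minimum is at $0$.

We work with the reweighted law. Write $\pi_j$ for its means and $G=\sum_j\tau_j^2g_jg_j^{\mathsf T}\succeq(J/e)\mathbb 1$.

On the conditioning event, replacing $v_j$ by $v_j-\varphi\cdot g_j$ changes $v\cdot\xi$ by a constant. The first formula in (A1) is immediate if the minimum is zero. Otherwise we may assume $\sum_j\tau_j^2v_jg_j=0$ and $\sum_j\tau_j^2v_j^2=1$. Put $X=\sum_j(\xi_j-\pi_j)g_j\in L$ and $Y=\sum_jv_j(\xi_j-\pi_j)$. For $l=0,1,2$,
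$$\mathbb E[Y^l1_{X=0}]=\int_{\mathbb R^t/L^*}\mathbb E[Y^le^{2\pi\mathrm i\theta\cdot X}]\,d\theta, \tag{A2}$$
where the measure has total mass one.

Let $\rho=2\pi(\theta^{\mathsf T}G\theta)^{1/2}$, and call $\{\rho\le9\sqrt\Lambda\}$ the central region. There $|\theta|=O(\sqrt{\Lambda/J})$. By (i), a nonzero $\lambda\in L^*$ has some $|\lambda\cdot g_j|\ge1$, so $|\lambda|\ge1$. Hence the central region embeds in the torus when $C_0$ is large.

*Outside the central region.* Here $\sum_j\tau_j^2\|\theta\cdot g_j\|^2\ge2\Lambda$. This follows from (ii) if $\operatorname{dist}(\theta,L^*)\ge1/2$. Otherwise we take the representative with $|\theta|<1/2$, and the sum equals $\rho^2/(4\pi^2)$.

For real $y$ we have $|\mathbb Ee^{2\pi\mathrm iy\xi_j}|\le e^{-8\tau_j^2\|y\|^2}$. Expand $Y^l$, and apply this bound to all but the at most two bits in each term. Since $(\sum_j|v_j|\tau_j)^2\le N$, the integrand in (A2) has modulus at most $eNe^{-16\Lambda}\le e^{-14\Lambda}$.

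*Inside the central region.* Let $s_j=2\pi\theta\cdot g_j$. Then $\sum_j\tau_j^2s_j^2=\rho^2$, and $|s_j|=O(\rho/\sqrt J)$ is at most one. Define
$$\alpha_j=\frac{\tau_j^2(e^{\mathrm is_j}-1)}{1-\pi_j+\pi_je^{\mathrm is_j}}=\mathrm i\tau_j^2s_j+O(\tau_j^2s_j^2),\qquad \beta_j=\frac{\tau_j^2e^{\mathrm is_j}}{(1-\pi_j+\pi_je^{\mathrm is_j})^2}=\tau_j^2(1+O(|s_j|)).$$
With $\Phi=\mathbb Ee^{2\pi\mathrm i\theta\cdot X}$, the three integrands are
$$\Phi,\qquad \Phi\sum_jv_j\alpha_j,\qquad \Phi\Big[\Big(\sum_jv_j\alpha_j\Big)^2+\sum_jv_j^2\beta_j\Big].$$

Since $\partial\ln\Phi/\partial s_j=\mathrm i\alpha_j$, we have $\ln\Phi=-\rho^2/2+O(\rho^3/\sqrt J)$. The linear part of $\sum_jv_j\alpha_j$ vanishes by our choice of $v$. The remainder is $O(\rho^2/\sqrt J)$ by the Cauchy–Schwarz inequality. The three integrands are therefore $e^{-\rho^2/2}$ times $1+O(\eta)$, $O(\eta)$ and $1+O(\eta)$.

The integral of $e^{-\rho^2/2}$ over the central region is $Z\Pr(\chi_t^2\le81\Lambda)=Z(1-O(e^{-10\Lambda}))$, where $Z=\det L/\sqrt{\det(2\pi G)}$. The number $Z$ does not depend on the coordinates. In the original integer coordinates, $\det L\ge1$ and the diagonal entries of $G$ are at most $(NW)^2/4$. Hadamard's inequality gives $Z\ge e^{-\Lambda}$.

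Condition (i) implies $J\le N$, so all exponentially small errors are $O(\eta Z)$. The three quantities in (A2) thus equal $Z(1+O(\eta))$, $O(\eta Z)$ and $Z(1+O(\eta))$. For large $C_0$, this proves the probability bounds and the first formula in (A1). For the second, take $v$ to be the $j$th unit vector. The minimum is then $\tau_j^2(1-\tau_j^2g_j^{\mathsf T}G^{-1}g_j)=\tau_j^2(1-O(1/J))$. ∎

## Appendix B: Proof of Theorem III.2

Conditions (a) and (b) of Definition II.2 hold for every $-P_T$. Each $P_T$ joins any two feasible strings that agree outside $T$. Once connectivity is known, the Perron–Frobenius theorem shows that $|\psi_x\rangle$ is the unique ground state. It remains to choose the sets and to prove connectivity and the gap.

### 1. Construction of the sets

**Lemma B.1.** *Let $\Theta$ be a set of frequencies. Build a list of signed sums with disjoint supports by the following rule: if some $\theta\in\Theta$ has $\sum_j\|\theta\cdot g_j\|^2<1/10$, append a $g$ with $\|\theta\cdot g\|\ge1/4$. Then at most $32\Lambda$ vectors can be appended.*

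*Proof.* Let $X=\sum_j\xi_jg_j$ and $Y=\xi g$, with independent fair bits. Write $\hat X=\mathbb Ee^{2\pi\mathrm i\theta\cdot X}$, and similarly for $Y$. Then
$$|\hat X|=\prod_j|\cos(\pi\theta\cdot g_j)|\ge1-\pi^2/20\ge1/2,\qquad|\hat Y|^2\le1/2.$$
The function $(u,y)\mapsto e^{2\pi\mathrm i\theta\cdot(u-y)}$ has mean $\hat X$ under the joint law of $(X+Y,Y)$. Under the product of the marginals it has mean $\hat X|\hat Y|^2$. These two laws are thus at $\ell^1$ distance at least $1/4$.

By Pinsker's inequality, the mutual information of $X+Y$ and $Y$ is at least $1/32$. It equals the entropy increase $H(X+Y)-H(X)$. Since $X+Y$ is always a signed sum, its entropy cannot exceed $\Lambda$. ∎

We call one execution of this rule a *run*. If the required vectors are always available, a run ends with $\sum_j\|\theta\cdot g_j\|^2\ge1/10$ on all of $\Theta$.

**Lemma B.2.** *Let $\kappa\ge\kappa_\mu$, $w=160\Lambda\kappa$ and $(q+1)w\le\mu$. In time $e^{O(\Lambda)}$ one can find $q$ disjoint sets of at most $w$ indices, called probes, such that every probe $Q$ and every nontrivial $\theta$ satisfy $\sum_{i\in Q}\|\theta\cdot a_i\|\ge1$.*

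*Proof.* In the original coordinates, take the grid of mesh $1/(tNW)$ on $\mathbb R^t/\mathbb Z^t$. It has at most $e^{2\Lambda}$ points. Rounding a frequency to the grid changes each $\|\theta\cdot a_i\|$ by at most $1/(2N)\le1/(2\kappa)$. Let $\Theta$ consist of the grid points with $\|\theta\cdot a_i\|\ge1/(2\kappa)$ for more than $\mu$ indices. Every nontrivial frequency rounds to a point of $\Theta$.

Perform $5q$ runs on disjoint supports. Given $\theta\in\Theta$, add the vectors $\operatorname{sign}(\varepsilon_i)a_i$ over unused indices with $|\varepsilon_i|\ge1/(2\kappa)$, until $\sum|\varepsilon_i|$ first reaches $1/4$. The sum then lies in $[1/4,3/4)$, so the resulting $g$ has $\|\theta\cdot g\|\ge1/4$. This takes at most $\lceil\kappa/2\rceil\le\kappa$ indices. They are available, since by Lemma B.1 at most $qw\le\mu-\kappa$ have been used.

Form each probe from the supports of five runs. Each run contributes at least $\sum_j\|\theta\cdot g_j\|\ge1/\sqrt{10}$ at points of $\Theta$. At a nontrivial frequency the total is therefore at least $5/\sqrt{10}-1/2>1$. ∎

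The *core* $I$ will be a union of probes. Call a string $y\in\{0,1\}^N$ *nearly feasible* if $|Ay-b|\le t$. Call a set $R$ of size $k$ *good for $y$* if
$$A_RA_R^{\mathsf T}\succeq\frac{k}{4K}\mathbb 1,\qquad|A_R(y-x)_R|\le\frac{\delta k}{100K}. \tag{B1}$$

**Lemma B.3.** *There is an absolute constant $C_1$ with the following property. Suppose $C_1K\Lambda/\delta^2\le k\le N-|I|$ and $|I|\le\delta k/(400K)$. For each nearly feasible $y$, a uniformly random $k$-subset $R$ of the complement of $I$ is good except with probability at most $1/(4N^2)$.*

*Proof.* The mean of $A_RA_R^{\mathsf T}$ is at least $k/(2K)$ times the identity. By the matrix Chernoff bound, the first condition fails with probability at most $te^{-k/(16K)}$.

The mean of $A_R(y-x)_R$ has norm at most $t+|I|\le\delta k/(200K)$. Along a fixed unit vector, its summands are bounded by one and have mean square at most $2/K$. By Bernstein's inequality, a deviation of $\delta k/(400K)$ in that direction has probability $e^{-\Omega(\delta^2k/K)}$. A union bound over a $1/2$-net of the sphere with at most $5^t$ points completes the proof. ∎

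### 2. Proof of part (a)

Set
$$\kappa=\mu/\Gamma,\quad w=160\Lambda\kappa,\quad J=\lceil C_0\Lambda^3\rceil,\quad q=\lceil330\Lambda J\rceil,\quad k=\lfloor\mu/2\rfloor.$$
Since $qw=O(\Lambda^5\kappa)$, a large $C$ in Eq. (2) ensures
$$400K^2(q+1)w/\delta^2\le k. \tag{B2}$$
Let $I$ be the union of $q$ probes from Lemma B.2. The hypotheses of Lemma B.3 then hold.

For a string $y$, let $v_i=(1-2y_i)a_i$ and $v_T=\sum_{i\in T}v_i$. Flipping the bits in $T$ adds $v_T$ to $Ay$. We first show how to reach a target approximately, and then exactly.

**Lemma B.4.** *Let the $k$-set $R$ be good for $y$. Suppose $F\subseteq R$ and $d\in\mathbb R^t$ satisfy $|F|,|d|\le\delta k/(20K)$. Then some $T\subseteq R\setminus F$ has $|v_T-d|\le t$ and $|T|\le16K|d|/\delta$.*

*Proof.* Let $U=R\setminus F$, $M=A_UA_U^{\mathsf T}$ and $h=A_U(x-y)_U$. By (B1), $M\succeq\frac{k}{8K}\mathbb 1$ and $|h|\le\delta k/(16K)$. Put $\alpha=16K|d|/(\delta k)\le1$, and for $i\in U$ define
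$$u_i=(1-2y_i)\big[\alpha(x_i-y_i)+a_i^{\mathsf T}M^{-1}(d-\alpha h)\big].$$
Then $\sum_iu_iv_i=d$. We have $(1-2y_i)(x_i-y_i)\in[\delta,1-\delta]$, and the second term in the brackets has magnitude at most $(8K/k)(|d|+\alpha|h|)\le\alpha\delta$. Thus $u_i\in[0,\alpha]$.

Now minimize $\sum_iu_i$ over the polytope $\{u\in[0,1]^U:\sum_iu_iv_i=d\}$. An optimal vertex has value at most $\alpha k$ and at most $t$ fractional entries. Let $T$ be the set of its entries equal to one. ∎

**Lemma B.5.** *Let $y$ be nearly feasible, and let the $k$-set $R$, disjoint from $I$, be good for $y$. Then some feasible string agrees with $y$ outside $I\cup R$.*

*Proof.* Let $\Theta=\{\theta:\operatorname{dist}(\theta,L^*)\ge1/(2w)\}$. We perform $10J$ runs, using vectors $g=v_T$ with disjoint supports and $|g|\le w$. Each vector will consume either one probe or at most $16Kw/\delta$ indices of $R$. By Lemma B.1, fewer than $q$ vectors are ever chosen. So an unused probe always remains, and by (B2) the used part $F$ of $R$ satisfies the hypothesis of Lemma B.4. We supply the next vector as follows.

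*Nontrivial $\theta$.* In an unused probe, the numbers $(1-2y_i)\varepsilon_i$ of one sign have total magnitude at least $1/2$. Add their indices to $T$ until the magnitude first reaches $1/4$. It is then below $3/4$, so $\|\theta\cdot v_T\|\ge1/4$. Also $|v_T|\le w$.

*Trivial $\theta=\lambda+\varphi$.* Here $|\varphi|\ge1/(2w)$. Apply Lemma B.4 with $d=(w-3t)\varphi/|\varphi|$. Since $w\ge8t$, the resulting set $T'$ satisfies
$$|v_{T'}|\le w-2t,\qquad\varphi\cdot v_{T'}\ge(w-4t)|\varphi|\ge1/4.$$
Apply the Steinitz lemma to the vectors $v_i-v_{T'}/|T'|$, which have norm at most two. This orders $T'$ so that every partial sum of the $v_i$ is within $2t$ of the segment from $0$ to $v_{T'}$, and so has norm at most $w$. Let $T$ be the first prefix with $\varphi\cdot v_T\ge1/4$. Each $|\varphi\cdot v_i|<1/2$, so $\|\theta\cdot v_T\|\ge1/4$.

At the end we have vectors $g_j=v_{T_j}$ with $\sum_j\|\theta\cdot g_j\|^2\ge J$ on $\Theta$. For fair bits $\xi_j$, this gives condition (ii) of Lemma A.1. Every $\theta$ with $|\theta|=1/(2w)$ lies in $\Theta$ and has $|\theta\cdot g_j|\le1/2$, so it also gives condition (i).

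Apply Lemma B.4 once more, with $d=b-Ay-\frac12\sum_jg_j$, which has norm at most $qw$. This gives an unused set $T_0$ such that the lattice point $c=b-Ay-v_{T_0}$ is within $t\le Jw/6$ of $\frac12\sum_jg_j$. By Lemma A.1, $c=\sum_j\xi_jg_j$ for some bits $\xi_j$. Flipping $T_0$ and every $T_j$ with $\xi_j=1$ makes $y$ feasible. ∎

To finish, draw $3N$ independent random $k$-sets $R$ outside $I$. Take the $3N^2$ sets $I\cup R\cup\{i\}$ with $1\le i\le N$. Each has at most $\mu$ elements.

Let $z,z'\in S$. The vectors $(z_i'-z_i)a_i$ sum to zero. By the Steinitz lemma, we can flip the differing bits one at a time through nearly feasible strings. Fix one such path for each pair. By Lemma B.3, a random $R$ is good for every string on the path with probability at least $1/2$. Except with probability $4^N2^{-3N}=2^{-N}$, every pair has such an $R$ among those drawn.

Use Lemma B.5 to repair the intermediate strings inside $I\cup R$. This gives a sequence of feasible strings from $z$ to $z'$ in which consecutive strings agree outside some $I\cup R\cup\{i\}$. The graph on $S$ is therefore connected. ∎

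### 3. Proof of part (b)

Now set
$$\kappa=\sqrt{\mu/\Gamma},\quad w=160\Lambda\kappa,\quad q=\lceil12\Lambda w/\delta\rceil,\quad k_0=\lfloor\mu/2\rfloor.$$
Let $I$ be the union of $q$ probes, and let $n=N-|I|$. Since $qw=O(\Lambda^3\kappa^2/\delta)$, for large $C$ Lemma B.2 applies, and Lemma B.3 applies for every $k_0\le k\le n$.

Put $\sigma_i^2=x_i(1-x_i)\ge\delta/2$. The Cauchy–Schwarz inequality on each probe gives
$$\sum_{i\in I}\sigma_i^2\|\theta\cdot a_i\|^2\ge\frac{\delta q}{2w}\ge6\Lambda\qquad\text{for all nontrivial }\theta. \tag{B3}$$

For a real function $f$ on $S$, let $|f\rangle=\sum_zf(z)\sqrt{\nu(z)}|z\rangle$. The operator $P_T$ acts on $f$ as conditional expectation given the bits outside $T$. For a random $k$-set $R$ outside $I$ and $T=I\cup R$, define
$$V_k=\mathbb E_R\langle f|(1-P_T)|f\rangle=\mathbb E_R\,\mathbb E_\nu\operatorname{Var}(f\mid z_{T^c}).$$
Then $V_n=\operatorname{Var}f$. We will compare $V_{k-1}$ with $V_k$.

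Let $J_k=\delta k/(8K)$, which is at least $C_0\Lambda^3$. Call $(R,z)$ *typical* if $A_RA_R^{\mathsf T}\succeq\frac{k}{4K}\mathbb 1$ and $|A_T(z-x)_T|\le J_k/6$. Since $Az=b$, this depends on $z$ only through $z_{T^c}$. It holds whenever $R$ is good for $z$, because $|I|\le\delta k/(400K)$. Thus, for *every* $z\in S$, it fails with probability at most $1/(4N^2)$ over $R$. Consequently,
$$\mathbb E\big[1_{\rm atypical}\operatorname{Var}(f\mid z_{T^c})\big]\le\mathbb E\big[1_{\rm atypical}(f-\mathbb E_\nu f)^2\big]\le\frac{\operatorname{Var}f}{4N^2}. \tag{B4}$$

Fix a typical $(R,z_{T^c})$, and let primes denote the conditional law. By (B3), Lemma A.1 applies to the columns in $T$, with norm bound one and $J=J_k$. Equation (A1) gives
$$\operatorname{Var}'\Big(\sum_{i\in R}u_iz_i\Big)\le(1+\eta_k)\sum_{i\in R}u_i^2\operatorname{Var}'z_i,\qquad\eta_k=O\Big(\sqrt{K\Lambda^3/(\delta k)}\Big).$$
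Choose $u_i=\operatorname{Cov}'(f,z_i)/\operatorname{Var}'z_i$, and put $\Xi=\sum_{i\in R}\operatorname{Cov}'(f,z_i)^2/\operatorname{Var}'z_i$. Then
$$\Xi^2=\operatorname{Cov}'\Big(f,\sum_iu_iz_i\Big)^2\le(1+\eta_k)\,\Xi\operatorname{Var}'f,$$
so $\Xi\le(1+\eta_k)\operatorname{Var}'f$.

Since $z_i$ is binary, the $i$th term of $\Xi$ is the expected decrease in variance on revealing $z_i$. Removing a random $i$ from $R$ leaves a uniformly random $(k-1)$-set. Averaging and using (B4), we obtain
$$V_{k-1}\ge\Big(1-\frac{1+\eta_k}{k}\Big)V_k-\frac{\operatorname{Var}f}{4N^2}.$$
Dividing by $k-1$ gives
$$\frac{V_{k-1}}{k-1}\ge\Big(1-\frac{\eta_k}{k-1}\Big)\frac{V_k}{k}-\frac{\operatorname{Var}f}{4N^2}.$$

For large $C$ we have $\sum_{k>k_0}\eta_k/(k-1)=O(\sqrt{K\Lambda^3/(\delta k_0)})\le1/4$. Iterating from $k=n$ yields
$$\frac{V_{k_0}}{k_0}\ge\frac{3\operatorname{Var}f}{4N}-\frac{\operatorname{Var}f}{4N}=\frac{\operatorname{Var}f}{2N}.$$
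The matrices are real, so $\mathbb E_R(1-P_{I\cup R})\succeq\frac{k_0}{2N}\mathbb 1$ on the orthogonal complement of $|\psi_x\rangle$ in $\mathcal S$.

Draw $N^2$ independent sets $R$ of size $k_0$, and apply the matrix Chernoff bound on this space. The resulting mixer has gap at least $k_0/(4N)\ge\mu/(12N)$, except with probability $2^Ne^{-Nk_0/16}\le2^{-N}$. Its graph is connected, since otherwise the indicator of a component would give a second ground state. ∎

## Appendix C: Proof of Theorem III.3

### 1. Proof of part (a)

Fix values $z_E$ on a set $E$ with $|E|\le r$. Let $A'$ consist of the other columns, and let $b'=b-A_Ez_E\in L$. Then $A'A'^{\mathsf T}\succeq\frac{N}{2K}\mathbb 1$, so $A'$ has rank $t$ and coherence at most $2K$. The vector
$$x_{E^c}+A'^{\mathsf T}(A'A'^{\mathsf T})^{-1}A_E(x-z)_E$$
solves the reduced equations. It differs from $x_{E^c}$ by at most $2Kr/N\le\delta/2$ in each entry, so the reduced problem is $(\delta/2)$-balanced.

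Let $x'$ be any fractional solution of the reduced problem with entries in $[\delta/2,1-\delta/2]$. Take independent bits with these means, so that $\sigma_i^2\ge\delta/4$. Condition (i) of Lemma A.1 holds with $w=1$ and $J=\delta N/(8K)\ge C_0\Lambda^3$. If $\theta$ is nontrivial for $A$, more than $r$ indices outside $E$ have $\|\theta\cdot a_i\|\ge1/\kappa_{2r}$. Hence
$$\sum_{i\notin E}\sigma_i^2\|\theta\cdot a_i\|^2\ge\frac{\delta r}{4\kappa_{2r}^2}\ge6\Lambda. \tag{C1}$$
Lemma A.1 therefore applies with $c=\bar c=b'$, and gives
$$\Pr(A'z=b')\ge e^{-\Lambda}/2. \tag{C2}$$
In particular, the reduced problem is feasible.

A frequency that is nontrivial for $A'$ is nontrivial for $A$. Thus $\kappa_\mu(A')\le\kappa_{2r}(A)$ for $\mu\le r$. The value of $\Gamma$ grows by a factor of at most 16, and $r\le(N-|E|)/2$. Theorem III.2 now gives both mixing families. ∎

### 2. Proof of part (b)

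Write $\kappa=\kappa_r$. Choose a nontrivial $\theta$ and a set $E$ of size at most $r$ such that $|\varepsilon_i|\le1/\kappa$ outside $E$. Fix any assignment of $E$ and any $x'$ as above. Let $\nu$ be the corresponding law (3) on the reduced feasible set, and put $D(z)=\sum_{i\notin E}\varepsilon_iz_i$. By Eq. (4), the values of $D$ on this set differ by integers. We claim that
$$\operatorname{Var}_\nu D\ge\delta/32. \tag{C3}$$

By (A1), it suffices to show that $\sum_{i\notin E}\sigma_i^2(\varepsilon_i-\varphi\cdot a_i)^2\ge\delta/16$ for every $\varphi$. Note that $\varepsilon_i-\varphi\cdot a_i=(\theta-\varphi)\cdot a_i-m_i$. If $\theta-\varphi$ is nontrivial, the bound follows from (C1).

Otherwise, some $\lambda\in L^*$ has $|(\theta-\varphi-\lambda)\cdot a_i|<1/2$ for all $i$. Suppose that $m_i=\lambda\cdot a_i$ for all $i\notin E$. Then
$$\frac{N}{2K}|\theta-\lambda|^2\le\sum_{i\notin E}\varepsilon_i^2\le\frac{N}{\kappa^2}.$$
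Since $\kappa>\sqrt{8K}$, this gives $|\theta-\lambda|<1/2$ and makes $\theta$ trivial, a contradiction. So the integers $m_i$ and $\lambda\cdot a_i$ differ for some $i\notin E$. That index has $|\varepsilon_i-\varphi\cdot a_i|>1/2$ and contributes at least $\delta/16$. This proves (C3).

In particular, $D$ is not constant on the feasible set. A transition on fewer than $\kappa$ bits changes $D$ by less than one, and hence not at all. Such transitions cannot connect the feasible set. ∎

### 3. Proof of part (c)

Let $|\psi\rangle=|\psi_{x'}\rangle$ be the ground state, let $\Delta$ be the gap, and regard $D$ as a diagonal operator. The trial state $(D-\mathbb E_\nu D)|\psi\rangle$ gives the standard bound
$$\Delta\operatorname{Var}_\nu D\le\frac12\sum_j|\langle\psi|Z_j|\psi\rangle|,\qquad Z_j=[D,[D,B_j]]. \tag{C4}$$
Since $\|D\|\le N/2$, we have $\|Z_j\|\le N^2\|B_j\|$. Also, $\langle z|Z_j|z'\rangle=(D(z)-D(z'))^2\langle z|B_j|z'\rangle$.

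Suppose $B_j$ acts on a set $T$ of at most $\mu$ qubits. Write $|\psi\rangle=|\psi_0\rangle+|\psi_1\rangle$, where $|\psi_1\rangle$ is the part on strings with $|\sum_{i\in T}\varepsilon_i(z_i-x_i')|\ge1/2$. If two strings in the support of $|\psi_0\rangle$ agree outside $T$, their values of $D$ differ by less than one and so are equal. Thus $\langle\psi_0|Z_j|\psi_0\rangle=0$, and
$$|\langle\psi|Z_j|\psi\rangle|\le2N^2\|B_j\|\,\|\psi_1\|.$$

Hoeffding's inequality and (C2) give $\|\psi_1\|^2\le4e^\Lambda e^{-\kappa^2/(2\mu)}$. Combining this with (C3) and (C4),
$$\Delta\le\frac{64N^2}{\delta}\,e^{\Lambda/2}e^{-\kappa^2/(4\mu)}\le\exp\Big(4\Lambda-\frac{\kappa^2}{4\mu}\Big),$$
where the last step uses $64/\delta\le\Gamma\le N\le e^\Lambda$. ∎
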